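\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf The minimal dimension of linear approximations\\ to birth-and-death P\'olya urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
A birth-and-death P\'olya urn adds and removes observations with weights $\beta$ and $1-\beta$. We consider its approximation by finite-dimensional Markov chains with constant entry weights and linear transfer and exit weights. The chain must reproduce, within a fixed total variation distance in $(0,1)$, the first $k$ changes of the number of blocks and of a fixed number of allelic counts. For a fixed innovation parameter, we show that the smallest possible dimension is
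$$\frac{\log^2k-\log_+^2(k|2\beta-1|)}{4\pi^2}+O(\log k\,\log\log k),$$
uniformly in $\beta$. At the phase transition $\beta=1/2$ this is asymptotic to $\log^2k/(4\pi^2)$, while the chains with maximal allelic count of De Blasi, Ruggiero and Walker, with bounded entry weights, need dimension of order $k$. The lower bound allows arbitrary coefficients and uses only the order in which blocks appear and disappear.
\end{minipage}
\end{center}

\section{Introduction and summary of the results}

The urn of Blackwell and MacQueen (1973) is the standard sequential description of sampling from a Dirichlet process. Given $\lambda>0$ and $n$ observations, the next observation has a new type with probability $\lambda/(\lambda+n)$, and otherwise repeats the type of a uniformly chosen predecessor. Grouping the observations by type gives an allelic partition $m=(m_1,m_2,\ldots)$, where $m_i$ is the number of blocks of size $i$. Its law is the sampling formula of Ewens (1972). Since blocks can only grow, the first few counts, observed when they change, form a finite-dimensional Markov chain.

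Removals destroy this property, because a large block may become small again. The birth-and-death P\'olya urn (B\&D-PU) of De Blasi, Ruggiero and Walker (2015), with parameter $\beta\in(0,1]$, is the Markov chain $M$ which starts from the origin and has transition probabilities
\begin{equation}\label{urn}
p(m'|m)\propto
\begin{cases}
\beta\lambda, & m'=m+e_1,\\
\beta im_i, & m'=m-e_i+e_{i+1},\quad i\ge1,\\
(1-\beta)im_i, & m'=m-e_i+e_{i-1},\quad i\ge1.
\end{cases}
\end{equation}
Here $e_i$ is the $i$th unit vector and $e_0=0$. They describe a phase transition at $\beta=1/2$. Below this value $M$ has a reversible law, and from this value on the counts have the independent Poisson limits found for $\beta=1$ by Arratia, Barbour and Tavar\'e (1992). The continuous-time version of \eqref{urn} goes back to Karlin and McGregor (1967); see Giordano, De Blasi and Ruggiero (2020) for its history and a two-parameter extension.

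The main tool of De Blasi et al.\ (2015) is a family of chains $M_L$ on $\Z_+^L$ with maximal allelic count $L$. These follow \eqref{urn}, except that a block reaching size $L+1$ is discarded and blocks of size $L$ enter with weight $(1-\beta)\mu$. They are related to the urn by watching the first counts at the times when they change, and letting $L\to\infty$. In this paper we determine how far such a finite-dimensional approximation can be improved.

By a \emph{linear chain} of dimension $L$ we mean a Markov chain $X$ on $\Z_+^L$ which starts from the origin and has transition probabilities
\begin{equation}\label{linear}
p(x'|x)\propto
\begin{cases}
\nu_j, & x'=x+e_j,\quad 1\le j\le L,\\
q_{ij}x_i, & x'=x-e_i+e_j,\quad 1\le i\le L,\ \ 0\le j\le L,\ \ j\ne i,
\end{cases}
\end{equation}
where the coefficients are arbitrary nonnegative numbers with $\sum_j\nu_j>0$. The coordinates count blocks in $L$ compartments, which need not correspond to sizes. The chain $M_L$ is an example. Some restriction of this kind is needed for dimension to be meaningful, since any countable state space can be coded into one coordinate.

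Fix an integer $r\ge0$. For $M$, or for a linear chain of dimension $L\ge\max(r,1)$, we observe the number of blocks and the first $r$ counts,
$$\varphi_r(x)=\Big(\sum\nolimits_ix_i,\ x_1,\ldots,x_r\Big).$$
The \emph{record} of length $k$ is the sequence of values taken by $\varphi_r$ at its first $k$ changes. Let $d_k(X)$ be the total variation distance between the laws of the records of $X$ and $M$. For $\varepsilon\in(0,1)$, let $L_*(k,\beta)$ be the least dimension of a linear chain with $d_k(X)\le\varepsilon$. The coefficients of $X$ may depend on $k$ and $\beta$.

Our main result is that, for fixed $\lambda$, $r$ and $\varepsilon$,
\begin{equation}\label{main}
L_*(k,\beta)=\frac{\log^2k-\log_+^2(k|2\beta-1|)}{4\pi^2}+O(\log k\,\log\log k)
\end{equation}
uniformly in $\beta\in(0,1]$, where $\log_+=\max(\log,0)$. In particular,
$$L_*(k,1/2)\sim\frac{\log^2k}{4\pi^2},$$
with a constant that does not depend on $\lambda$, $r$ or $\varepsilon$. By contrast, at $\beta=1/2$ the chains $M_L$ with bounded $\mu$ need $L$ of order $k$. Thus $L$ coordinates can follow the critical urn for $\exp\{(2\pi+o(1))\sqrt L\}$ changes instead of order $L$, and no linear chain does better. Formula \eqref{main} also describes the approach to the phase transition: if $|2\beta-1|=k^{-\alpha}$ with $0<\alpha\le1$, the leading constant is $\alpha(2-\alpha)/(4\pi^2)$. For fixed $\beta\notin\{1/2,1\}$ we show that $L_*$ lies between constant multiples of $\log k/\log\log k$ and $\log k$. We do not determine the exact order in that case.

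The closest earlier results concern the approximation of slowly decaying functions by sums of exponentials. Feldmann and Whitt (1998) fit mixtures of exponentials to heavy-tailed distributions in queueing models. Braess and Hackbusch (2005) approximate $1/x$ on $[1,\infty)$ by $L$ exponentials with error $\exp(-c\sqrt L)$, and Bayer and Breneis (2023) obtain the same type of rate for Markovian approximations of Volterra equations. Song (2026) studies the state dimension required by algebraically decaying memory under a forecasting loss. The use of Blaschke products and of Cauchy and Hankel matrices in such problems is classical, as is the appearance of $\pi^2$; see Beckermann and Townsend (2017). We also borrow the idea of recovering a service time distribution from the second moments of an infinite-server queue (Bingham and Pitts, 1999; Goldenshluger, 2016).

Here the error is measured on the law of an entire trajectory, in which neither the identity of the blocks nor the time is observed. The task is to find the accuracy that this forces at each time scale, uniformly over approximating chains and without moment assumptions on their lifetimes, and then to match it exactly. To our knowledge, no lower bound on the dimension was previously available for this problem.

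Section \ref{sec:upper} constructs the approximating chains. Section \ref{sec:est} shows what the number of blocks reveals about their lifetimes. Section \ref{sec:main} proves \eqref{main} and the bounds for fixed $\beta$, and Section \ref{sec:ML} treats the chains $M_L$. Two technical lemmas are collected in the Appendix.

\section{Chains with pooled large blocks}\label{sec:upper}

Throughout, $k$ is large, and $c,C$ denote positive constants which depend only on $\lambda,r,\varepsilon$ unless otherwise stated. We set
$$\Lambda=\log k,\qquad \gamma=|2\beta-1|,\qquad U_0=\min\{\Lambda,\log(1/\gamma)\},$$
with $1/0=\infty$. The main term in \eqref{main} is then $(2\Lambda U_0-U_0^2)/(4\pi^2)$.

We run all chains in continuous time, using as rates the weights in \eqref{urn} divided by $\beta\lambda$, and those in \eqref{linear} divided by $\sum_j\nu_j$. This does not affect the record. Blocks now arrive at the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process and evolve independently.

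In $M$, the size of a block is a linear birth-and-death process. For $\beta<1$, its lifetime $\ell$ satisfies $\P(\ell=\infty)=(2\beta-1)_+/\beta$ and
\begin{equation}\label{life}
G_0(t):=\P(t<\ell<\infty)=\frac{\lambda\delta}{e^{\delta(t+t_0)}-1},
\qquad \delta=\frac{\gamma}{\beta\lambda},\qquad t_0=\frac{\log(1/p)}{\delta},
\end{equation}
where $p=\min(\beta,1-\beta)/\max(\beta,1-\beta)$; see Kendall (1948). At $\beta=1/2$ this reads $G_0(t)=\lambda/(t+t_0)$ with $t_0=\lambda$. The quantity $t_0$ is bounded away from $0$ and $\infty$ when $\beta$ ranges over a compact subset of $(0,1)$. Since $ze^{z/2}\le e^z-1\le ze^z$ for $z\ge0$,
\begin{equation}\label{lifebounds}
\frac{\lambda e^{-\delta(t+t_0)}}{t+t_0}\le G_0(t)\le\frac{\lambda e^{-\delta(t+t_0)/2}}{t+t_0}.
\end{equation}

A block of size greater than $r$ affects the record only through the time at which it returns to size $r$. We therefore replace all these sizes by a few compartments with exponential holding times.

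\begin{theorem}\label{thm:upper}
For all large $k$ and every $\beta\in(0,1]$, there is a linear chain $X$ with $d_k(X)\le C/\Lambda$ and dimension at most
$$\frac{2\Lambda U_0-U_0^2}{4\pi^2}+C\Lambda\log\Lambda .$$
\end{theorem}

\begin{proof}
Consider first the chain of dimension $L\ge r+2$ in which blocks behave as in $M$ until they reach size $L$, and are then frozen. Its record can differ from that of $M$ only if one of the first $k$ blocks reaches size $L$ and later falls to size $r$. The gambler's ruin formula gives
\begin{equation}\label{frozen}
d_k\le kp^{L-r-1}.
\end{equation}
If $\gamma\ge1/2$, then $p\le1/3$ and $L=r+1+\lceil2\Lambda\rceil$ suffices. From now on let $\beta\in[1/4,3/4]$.

Let $\tau$ be the time a block takes to pass from size $r+1$ to size $r$. Put $G(t)=\P(t<\tau<\infty)$, $f=-G'$ and $a=\beta\lambda/4$. By Lemma \ref{lem:sojourn}, $s\mapsto G(a(s-1))$ extends to $s\ge0$ as the Laplace transform of a measure on $(0,\infty)$, and is bounded by $C/(1+s)$.

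We use generalised Gaussian quadrature in the following form. Given $0=s_0<\cdots<s_{2m-1}$ and a finite positive measure on $(0,\infty)$, there is a positive measure with at most $m$ atoms in $(0,\infty)$ whose Laplace transform takes the same values at these $2m$ points. This is the lower principal representation for the Chebyshev system $(y^{s_i})$ on $[0,1]$; see Karlin and Studden (1966), Chapter II.

Set $T=\Lambda^2\min(k,1/\gamma)$, $U=\log(1+T/a)$ and $w=2\log\Lambda$, and define
$$\rho(v)=\frac{\Lambda+30\log\Lambda-v}{\pi^2}\,\mathbf 1_{[-w,U+w]}(v)+\frac{2\Lambda}{\pi^2}\,\mathbf 1_{[U-2w,U+w]}(v).$$
Then $1\le\rho\le\Lambda$ on the support of $\rho$. For integers $1\le l\le\int\rho$, let $u_l$ be the point of the support with $\int_{-\infty}^{u_l}\rho=l$. Apply the quadrature at the points $0$, $1$, $e^U$ and all the $e^{u_l}$, adding one more point if their number is odd. This gives
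$$\tilde G(t)=\sum_{l=1}^{m}w_le^{-x_lt},\qquad w_l,x_l>0,$$
such that $D(s):=G(a(s-1))-\tilde G(a(s-1))$ vanishes at all these points. In particular, $\tilde G(0)=G(0)\le1$ and $\tilde G(T)=G(T)$. Since $U=U_0+O(\log\Lambda)$,
$$m\le\frac12\int\rho+2=\frac{2\Lambda U_0-U_0^2}{4\pi^2}+O(\Lambda\log\Lambda).$$

The chain $X$ has $r+m+1$ compartments. The first $r$ represent the sizes $1,\ldots,r$, with the same rates as in $M$. A block which would reach size $r+1$ is sent with probability $w_l$ to the $l$th extra compartment, from which it moves to size $r$ at rate $x_l$. With the remaining probability it is sent to a last compartment, where it stays forever. When $r=0$ this rule is applied on arrival, and moving to size $0$ means leaving. Thus $X$ replaces $\tau$ by a time $\tilde\tau$ with density $\tilde f=-\tilde G'$ and the same mass at infinity.

We next bound $f-\tilde f$. Every interval $[s/e,s]$ with $1\le s\le e^U$ contains an interpolation point, and $0$ is one too. Since $G$ and $\tilde G$ are decreasing and are transforms of positive measures,
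$$|D(z)|\le\frac{C}{\min(\operatorname{Re}z,e^U)},\qquad \operatorname{Re}z>0.$$
Let $\kappa=1+1/\Lambda$. It follows that
$$\Phi(u)=\frac{D(e^u)}{e^{-u}+e^{-U}}$$
is analytic and bounded by $C\Lambda$ in the strip $|\operatorname{Im}u|<\pi/(2\kappa)$. Each factor of
$$B(u)=\prod_l\tanh\frac{\kappa(u-u_l)}2$$
maps this strip conformally onto the unit disc. By Schwarz's lemma, $\Phi=B\Phi_1$ with $|\Phi_1|\le C\Lambda$ in the strip, and by Cauchy's estimate $|\Phi_1'|\le C\Lambda$ on $\R$.

Let $g(v)=\log\coth(|v|/2)$ and $u\in[0,U]$. The first summand of $\rho$ is affine on $[u-w,u+w]$, and $\int_{-w}^wg(\kappa v)\d v=\pi^2/2-O(1/\Lambda)$. Hence
\begin{equation}\label{potential}
\int g(\kappa(u-v))\rho(v)\d v\ge\frac{\Lambda+30\log\Lambda-u}{2}-C.
\end{equation}
By Lemma \ref{lem:nodes}, the product defining $B(u)$, with any one factor omitted, has modulus at most $C\Lambda^{-6}(e^u/k)^{1/2}$. There are at most $\Lambda^2$ factors, each with derivative bounded by one on $\R$. Therefore
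$$|\Phi(u)|+|\Phi'(u)|\le C\Lambda^{-3}(e^u/k)^{1/2}.$$
Since $|D'(e^u)|\le2e^{-2u}(|\Phi(u)|+|\Phi'(u)|)$, we obtain
\begin{equation}\label{density}
|f(t)-\tilde f(t)|\le C\Lambda^{-3}k^{-1/2}(1+t)^{-3/2},\qquad 0\le t\le T.
\end{equation}
If $T/\Lambda^2\le t\le T$, then $u=\log(1+t/a)\ge U-w$. The second summand of $\rho$ then adds $\Lambda-O(1)$ to \eqref{potential}, so \eqref{density} improves by a factor $1/k$.

Let $\tau^*$ and $\tilde\tau^*$ be obtained from $\tau$ and $\tilde\tau$ by replacing all values above $T$ by $\infty$. They have the same mass at infinity. By Lemma \ref{lem:sojourn}, $f(t)\ge c(1+t)^{-2}$ for $t\le T/\Lambda^2$. Their squared Hellinger distance is thus
$$\int_0^T\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\le\int_0^{T/\Lambda^2}\frac{(f-\tilde f)^2}{f}+\int_{T/\Lambda^2}^T|f-\tilde f|\le\frac{C}{k\Lambda^5}.$$
Independent samples of size $k$ from the two laws are consequently at total variation distance $O(\Lambda^{-5/2})$.

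Each sojourn above size $r$ begins with a change of $\varphi_r$. The record is therefore a function of the first $k$ sojourn times, in order of use, and of independent randomness which has the same law for $M$ and $X$. Replacing values above $T$ by $\infty$ affects the record only if $\Gamma_k>T$ and one of these $k$ times lies in $(T,\infty)$. If $T=k\Lambda^2$, the first event has probability at most $\Lambda^{-2}$. If $T=\Lambda^2/\gamma$, the second has probability at most $kG(T)\le Cke^{-c\Lambda^2}$ for either chain. This completes the proof.
\end{proof}

The extra compartments can be arranged in a line, so that the chain has only nearest-neighbour moves, as $M_L$ does. To see this, put $b=\sum_lw_lx_l$. Let $\mathcal J$ be the Jacobi matrix with negative off-diagonal entries whose spectral measure at $e_1$ gives mass $w_lx_l/b$ to $x_l$. It is positive definite, its inverse has positive entries, and $b(\mathcal J^{-1})_{11}=\sum_lw_l\le1$. Choose $b'\ge0$ so that $y=\mathcal J^{-1}(be_1+b'e_m)$ has $y_1=1$. The matrix $(-\mathcal J_{il}y_l/y_i)$ generates a birth-and-death process which exits from its first state at rate $b$ and from its last state at rate $b'/y_m$. Started from the first state, it takes the former exit with time density $b(e^{-t\mathcal J})_{11}=\tilde f(t)$. We direct that exit to size $r$, and the other to the absorbing compartment.

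\section{Lifetimes and the number of blocks}\label{sec:est}

In this section we show that a chain with nearly the right record must have nearly the right lifetimes. Consider any system, initially empty, in which blocks arrive at the times $\Gamma_i$ and have independent lifetimes in $(0,\infty]$ with common survival function $S$. Let $K_i$ be the number of blocks present just before $\Gamma_i$. Put $n=\lfloor k/\Lambda\rfloor$ and
$$A(t)=\int_0^tS(v)\d v,\qquad V(j)=\E A(\Gamma_j)=\sum_{i=1}^j\E S(\Gamma_i).$$
The last equality holds because $\P(\Gamma_j>t)$ is the sum of the densities of $\Gamma_1,\ldots,\Gamma_j$. With $s_1=n^{-1}\int_n^{2n}S$ and $s_2=n^{-1}\int_n^{2n}S^2$, define
$$W(j)=(1-s_1)V(j)+\frac{s_2\,j(j+1)-s_1j}{2},\qquad
\widehat W(j)=\frac1{2n}\sum_{i=n+1}^{2n}(K_{i+j}-K_i)^2.$$

\begin{proposition}\label{prop:est}
There is an absolute constant $C$ such that, if $1\le j\le n$ and $A(j)\le\Lambda^2$, then
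$$\P\Big(|\widehat W(j)-W(j)|>\Lambda^{10}\sqrt{j/n}\Big)\le C/\Lambda.$$
\end{proposition}

\begin{proof}
Write $\Delta_i=K_{i+j}-K_i$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expectation of a sum over arrivals is the integral over $t$ of the expected contribution of an arrival inserted at time $t$.

For such an arrival, let $\Gamma$ be the time until the $j$th subsequent one. Its increment $\Delta$ equals $Y-Z_t$. Here $Y$ counts the blocks which arrive in $[t,t+\Gamma)$ and are present at $t+\Gamma$, and $Z_t$ counts the older blocks which leave in that interval. Given $(Y,\Gamma)$, the variable $Z_t$ is Poisson with mean $A(\Gamma)-\xi_t$, where $\xi_t=A(t+\Gamma)-A(t)$.

Read time backwards from $t+\Gamma$. Then $\Gamma$ is the $j$th point of a unit-rate Poisson process, and $Y$ is the number of marked points in $(0,\Gamma]$ when a point at $v$ is marked with probability $S(v)$. Optional stopping for the compensated counting processes gives
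\begin{equation}\label{wald}
\E(Y-A(\Gamma))^2=V(j),\qquad \E[\Gamma(Y-A(\Gamma))]=-V(j),\qquad \E e^{Y-2A(\Gamma)}\le1.
\end{equation}
It follows that
$$\E(Y-Z_t)^2=2V(j)+\E\big[\xi_t\{2(Y-A(\Gamma))+\xi_t-1\}\big].$$
For $t\ge n$ we have $S(t)\le A(j)/j\le\Lambda^2/j$ and $0\le\xi_t\le S(t)\Gamma$. Moreover,
$$\int_n^{2n}(S(t)\Gamma-\xi_t)\d t=\int_0^\Gamma\!\!\int_n^{2n}(S(t)-S(t+v))\,\d t\,\d v\le\frac{\Gamma^2\Lambda^2}{j}.$$
Also $V(j)\le A(j)\le\Lambda^2$, by concavity of $A$. Replacing $\xi_t$ by $S(t)\Gamma$, and using \eqref{wald} and the Cauchy--Schwarz inequality, we find
\begin{equation}\label{mean}
\E\sum_{n<\Gamma_i\le2n}\Delta_i^2=2nW(j)+O(j\Lambda^4).
\end{equation}

Cut $(0,2n]$ into at most $3n/j$ intervals of length at most $j$. For such an interval $I$, let $N_I$ be the number of arrivals in $I$, and $P_I$ the number of these blocks still present at its end. Let $R$ be the maximum of $1$, all $N_I/j$, all $P_I$, and all $|\Delta_i|$ with $\Gamma_i\le4n$.

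Concavity gives $A(\Gamma)\le\Lambda^2(1+\Gamma/j)$, so the $L^\Lambda$ norm of $A(\Gamma)$ is $O(\Lambda^3)$. The same bound holds for $Y$ by \eqref{wald}, and for $Z_t$, $P_I$ and $N_I/j$ by the usual Poisson moment bounds. Bounding $R^\Lambda$ by a sum, we get $\E R^\Lambda\le Cn(C\Lambda^3)^\Lambda$. As $n\le e^\Lambda$, this implies
\begin{equation}\label{R}
\E R^6\le C\Lambda^{18}.
\end{equation}

Call $[\Gamma_i,\Gamma_{i+j}]$ the $i$th window, and note that $\Delta_i$ equals $j$ minus the number of departures in it. Let $F$ be the sum of $\Delta_i^2$ over the windows contained in $(n,2n]$. Resample the arrivals in one interval $I$ together with their lifetimes, and denote the new quantities by primes.

At most $j+N_I$ old windows and $j+N_I'$ new windows meet $I$. All other windows are common to the two configurations, although their indices may change. The number of departures in a common window can change only if it contains the departure of one of the $P_I+P_I'$ blocks counted above, and each departure lies in at most $j$ windows. Hence $|F-F'|\le6j\max(R,R')^3$. The Efron--Stein inequality (Steele, 1986) and \eqref{R} yield
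$$\operatorname{Var}F\le\frac12\sum_I\E(F-F')^2\le Cnj\Lambda^{18}.$$

The sum in \eqref{mean} differs from $F$ by at most $jR^2$, so $\E F=2nW(j)+O(j\Lambda^6)$. Finally, let $N(t)$ count the arrivals up to time $t$. Outside the event $\{\Gamma_{2n}>4n\}$, which has probability $O(1/n)$,
$$|2n\widehat W(j)-F|\le\big(|N(n)-n|+|N(2n)-2n|+j\big)R^2.$$
The right-hand side has mean $O(\Lambda^6\sqrt{nj})$. The claim follows from the inequalities of Markov and Chebyshev.
\end{proof}

The \emph{Hankel rank} of a sequence $h$ is the rank of the infinite matrix $(h(i+i'))_{i,i'\ge1}$. It is subadditive, and a polynomial of degree $d$ has Hankel rank at most $d+1$. The next result is the only place where the form \eqref{linear} enters the lower bound.

\begin{proposition}\label{prop:rank}
Let $\beta$ range over a compact subset of $(0,1)$, on which the constants may depend, and let $J=\lfloor\min(n,\Lambda/\gamma)\rfloor$. Suppose that $k$ is large and that a linear chain $X$ of dimension $L$ satisfies $d_k(X)\le\varepsilon$. Then there is a sequence $h$ of Hankel rank at most $L+2$ such that
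\begin{equation}\label{partial}
\bigg|\sum_{i=1}^j\big(\E G_0(\Gamma_i)-h(i)\big)\bigg|\le C\Lambda^{11}\sqrt{j/k},\qquad 1\le j\le J.
\end{equation}
\end{proposition}

\begin{proof}
Quantities relating to $X$ carry a tilde. A block of $M$ with size in $\{1,\ldots,r\}$ disappears within $r$ jumps with probability at least $(1-\beta)^r$. The number of changes of $\varphi_r$ caused by one block thus has bounded mean. By Markov's inequality, the record of $M$ contains $3n$ arrivals with probability $1-O(1/\Lambda)$. Coupling the two records shows that the laws of $(K_i)_{i\le3n}$ and $(\tilde K_i)_{i\le3n}$ are at total variation distance at most $\varepsilon+o(1)$.

By \eqref{lifebounds}, $A(J)\le C(\gamma J+\Lambda)\le C\Lambda$. We claim that $\tilde A(J)\le\Lambda^2$. In either system, $K_{J+1}$ is distributed as the variable $Y$ of the previous proof with $j=J$. For $M$ its mean is $V(J)\le C\Lambda$, so $K_{J+1}\le\Lambda^{3/2}$ with probability $1-o(1)$. Suppose that $\tilde A(J)>\Lambda^2$. By concavity, the number of marked points in $(0,J\Lambda^{-1/4}]$ is then Poisson with mean at least $\Lambda^{7/4}$. Since $\P(\Gamma_J\le J\Lambda^{-1/4})\le e\Lambda^{-1/4}$, we get $\tilde K_{J+1}>\Lambda^{3/2}$ with probability $1-o(1)$. This contradicts $\varepsilon<1$.

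Proposition \ref{prop:est} therefore applies to both systems, for each $j\le J$. The statistic $\widehat W(j)$ is a function of $(K_i)_{i\le3n}$, so the two intervals in which it concentrates must intersect. Hence
$$|W(j)-\tilde W(j)|\le2\Lambda^{10}\sqrt{j/n}\le\Lambda^{11}\sqrt{j/k}.$$
Now $W(0)=0$ and
$$W(j)-W(j-1)=(1-s_1)\{\E G_0(\Gamma_j)+\P(\ell=\infty)\}+s_2j-s_1/2,$$
where $1-s_1\ge c$. Thus \eqref{partial} holds for a sequence $h(j)$ which is a multiple of $\E\tilde S(\Gamma_j)$ plus an affine function of $j$. Let the row vector $\nu$ be the law of the entry compartment in $X$, and let $Q$ be the $L\times L$ subgenerator of one block. Then
$$\E\tilde S(\Gamma_j)=\nu\,\E e^{\Gamma_jQ}\mathbf 1=\nu(I-Q)^{-j}\mathbf 1,$$
which has Hankel rank at most $L$.
\end{proof}

\section{The minimal dimension}\label{sec:main}

We now show that the accuracy in \eqref{partial} forces the dimension found in Theorem \ref{thm:upper}.

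\begin{theorem}\label{thm:main}
Fix $\lambda>0$, an integer $r\ge0$ and $\varepsilon\in(0,1)$. As $k\to\infty$, uniformly in $\beta\in(0,1]$,
$$L_*(k,\beta)=\frac{\log^2k-\log_+^2(k|2\beta-1|)}{4\pi^2}+O(\log k\,\log\log k).$$
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. For the lower bound, let $X$ have dimension $L$ and $d_k(X)\le\varepsilon$. With $J=\lfloor\min(n,\Lambda/\gamma)\rfloor$, put
$$U=\log J-64\log\Lambda=U_0+O(\log\Lambda).$$
If $U\le3\log\Lambda$, the main term is $O(\Lambda\log\Lambda)$ and there is nothing to prove. Otherwise $\gamma\le\Lambda/J\le\Lambda^{-66}$, so Proposition \ref{prop:rank} applies with uniform constants.

We first reduce to a critical lifetime distribution. By \eqref{life},
$$G_0(t)=\frac\lambda{t+t_0}+\lambda\delta\,\psi(\delta(t+t_0)),\qquad \psi(z)=\frac1{e^z-1}-\frac1z.$$
The function $\psi$ is analytic for $|z|<2\pi$ and bounded on $[0,\infty)$. Its Taylor polynomial $P$ of degree $d=\lceil\Lambda\rceil$ therefore satisfies $|\psi(z)-P(z)|\le Cz^{d+1}$ for all $z\ge0$. For $j\le J/\Lambda^2$,
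$$\E\{\delta(\Gamma_j+t_0)\}^{d+1}\le\{\delta(j+d+t_0)\}^{d+1}\le(C/\Lambda)^{\Lambda}\le k^{-2}.$$
Also, $\E P(\delta(\Gamma_j+t_0))$ is a polynomial in $j$ of degree at most $d$. Set $h_0(j)=\lambda\E(\Gamma_j+t_0)^{-1}$. It follows from \eqref{partial} that some sequence $h_1$ of Hankel rank at most $L+d+3$ satisfies
\begin{equation}\label{partial2}
\bigg|\sum_{i=1}^j(h_0(i)-h_1(i))\bigg|\le C\Lambda^{11}\sqrt{j/k},\qquad j\le J/\Lambda^2.
\end{equation}
Furthermore,
\begin{equation}\label{gram}
h_0(j)=\lambda\int_0^\infty e^{-t_0x}(1+x)^{-j}\d x=\int_0^\infty e^{-jy}\omega(y)\d y,
\end{equation}
where $\omega(y)=\lambda\exp\{y-t_0(e^y-1)\}$ is at least a constant $c_0>0$ on $[0,1]$.

Next we choose the scales at which to test the rank. Let
$$\rho(v)=\frac{\Lambda-64\log\Lambda-v}{2\pi^2}\,\mathbf 1_{[3\log\Lambda,U]}(v),\qquad
m=\Big\lfloor\int\rho\Big\rfloor=\frac{2\Lambda U_0-U_0^2}{4\pi^2}+O(\Lambda\log\Lambda).$$
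Define $u_1<\cdots<u_m\le U$ by $\int_{-\infty}^{u_i}\rho=i$. Then $m\le\Lambda^2$ and $u_{i+1}-u_i\ge2/\Lambda$. Let $I_i$ be the set of integers in $[e^{u_i},e^{u_i+1/\Lambda}]$, so that $|I_i|\ge e^{u_i}/(2\Lambda)$.

For a sequence $h$, let $[h]$ be the symmetric $m\times m$ matrix whose $(i,l)$ entry is the average of $h(a+b)$ over $a\in I_i$ and $b\in I_l$. Its rank is at most the Hankel rank of $h$. It suffices to prove that $[h_1]$ is positive definite, for then $L\ge m-d-3$.

Let $H=[1/j]$, which is positive semidefinite because $1/j=\int_0^\infty e^{-jy}\d y$. By multilinearity, $\det H$ is the average over $a_i,b_i\in I_i$ of the Cauchy determinants
$$\det\Big(\frac1{a_i+b_l}\Big)=\frac{\prod_{i<l}(a_l-a_i)(b_l-b_i)}{\prod_{i,l}(a_i+b_l)}>0.$$
The same is true of each principal minor. Hence $H$ is positive definite, and Cramer's rule gives
$$(H^{-1})_{ii}\le\max\,(a_i+b_i)\prod_{l\ne i}\frac{(a_i+b_l)(a_l+b_i)}{(a_i-a_l)(b_i-b_l)},$$
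with the maximum taken over the same choices. The numerators satisfy
\begin{align*}
(a_i+b_l)(a_l+b_i)&=(a_i+a_l)(b_i+b_l)+(a_i-b_i)(a_l-b_l)\\
&\le(1+4\Lambda^{-2})(a_i+a_l)(b_i+b_l).
\end{align*}
With $g(v)=\log\coth(|v|/2)$, we have $(a_i+a_l)/|a_i-a_l|=\exp g(\log a_i-\log a_l)$. The points $\log a_l$ satisfy the hypothesis of Lemma \ref{lem:nodes}. They are at least $1/\Lambda$ apart, so the truncation in that lemma has no effect on the terms with $l\ne i$. Since $\rho(v)\le\rho(u_i)+|v-u_i|$,
$$\sum_{l\ne i}g(\log a_i-\log a_l)\le\frac{\pi^2}2\rho(u_i)+7\log\Lambda+C,$$
and likewise for the $b_l$. Writing $\eta_i=(ke^{u_i})^{-1/4}$, we conclude that
$$(H^{-1})_{ii}\le C\Lambda^{14}e^{u_i+\pi^2\rho(u_i)}=C\Lambda^{-18}\eta_i^{-2}.$$
The Cauchy--Schwarz inequality $x_i^2\le(H^{-1})_{ii}\,x^\top Hx$ now gives
\begin{equation}\label{coercive}
x^\top Hx\ge c\Lambda^{18}\max_i(\eta_ix_i)^2,\qquad x\in\R^m.
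\end{equation}

By \eqref{gram}, $[h_0]\ge c_0(H-[e^{-j}/j])$ as quadratic forms. Thus $[h_1]\ge c_0H-E$, where
$$E=[h_0-h_1]+c_0[e^{-j}/j].$$
For $i\le l$, average first over the interval $I_l$ and apply \eqref{partial2} at its two ends. The arguments $a+b$ lie between $\Lambda^3$ and $4e^{u_l}\le J/\Lambda^2$, so
$$|E_{il}|\le\frac{C\Lambda^{11}(e^{u_l}/k)^{1/2}}{|I_l|}+c_0e^{-\Lambda^3}\le C\Lambda^{12}\eta_l^2\le C\Lambda^{12}\eta_i\eta_l.$$
Hence $|x^\top Ex|\le C\Lambda^{16}\max_i(\eta_ix_i)^2$. By \eqref{coercive}, $[h_1]$ is positive definite for large $k$.
\end{proof}

The constant has a simple informal reading at $\beta=1/2$. About $ke^{-u}$ of the first $k$ blocks have a lifetime of order $e^u$. At that scale, the lifetime distribution must therefore be reproduced with relative error about $(e^u/k)^{1/2}$. A density of $\rho$ compartments per unit of $u$ achieves a relative error of about $e^{-\pi^2\rho}$. Equating the two and integrating gives
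$$\int_0^\Lambda\frac{\Lambda-u}{2\pi^2}\,\d u=\frac{\Lambda^2}{4\pi^2}.$$
The construction in Section \ref{sec:upper} matches the individual sojourn times, whereas the lower bound sees only an unlabelled sequence of arrivals and departures. To leading order, hiding the labels and the clock saves no coordinates.

For fixed $\beta\ne1/2$, the error term in Theorem \ref{thm:main} dominates. The following bounds show that the dimension is then smaller than at the phase transition, but still unbounded whenever removals occur.

\begin{theorem}\label{thm:fixed}
Fix $\lambda,r,\varepsilon$ as above and $\beta\in(0,1)\setminus\{1/2\}$. There are constants $c,C>0$, which may also depend on $\beta$, such that for large $k$
$$c\,\frac{\log k}{\log\log k}\le L_*(k,\beta)\le C\log k.$$
For $\beta=1$, one has $L_*(k,1)\le r+1$ for all $k$.
\end{theorem}

\begin{proof}
For $\beta=1$, freezing the blocks at size $r+1$ leaves the record unchanged. For the other values, the upper bound follows from \eqref{frozen}.

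For the lower bound, expand \eqref{life} as a geometric series to get
$$\E G_0(\Gamma_j)=\lambda\delta\sum_{l\ge1}p^ly_l^j,\qquad y_l=\frac1{1+l\delta}.$$
Let $m=\lfloor c_1\Lambda/\log\Lambda\rfloor$, and for $x\in\R^m$ put $P(y)=\sum_ix_iy^{i-1}$. The points $y_1,\ldots,y_m\in(0,1)$ are at least $c/m^2$ apart. Lagrange interpolation gives $\max_i|x_i|\le m(Cm^2)^m\max_{l\le m}|P(y_l)|$. Hence, if $c_1$ is small enough,
$$\sum_{i,i'=1}^mx_ix_{i'}\E G_0(\Gamma_{i+i'})=\lambda\delta\sum_{l\ge1}p^ly_l^2P(y_l)^2\ge m^{-Cm}\max_ix_i^2\ge k^{-1/4}\max_ix_i^2.$$
Since $2m\le\lfloor\Lambda\rfloor\le J$, the sequence $h$ of Proposition \ref{prop:rank} differs from $\E G_0(\Gamma_j)$ by $O(\Lambda^{12}k^{-1/2})$ for $j\le2m$. The matrix $(h(i+i'))_{i,i'\le m}$ is thus positive definite, and $L+2\ge m$.
\end{proof}

\section{Comparison with the chains with maximal allelic count}\label{sec:ML}

We finish by locating the threshold for the chains $M_L$ at the phase transition.

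\begin{proposition}\label{prop:ML}
Let $\beta=1/2$. Let $L\ge\max(r,1)$ and $\mu\ge0$ depend on $k$, with $\mu$ bounded. As $k\to\infty$:
\begin{enumerate}
\item[(i)] if $L/k\to0$, then $d_k(M_L)\to1$;
\item[(ii)] if $L/k\to\infty$ and $k\mu\to0$, then $d_k(M_L)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The two records can be coupled to agree unless a block enters at size $L$ before $k$ blocks have entered at size one, or one of these $k$ blocks reaches size $L+1$. This has probability at most $k\mu/\lambda+k/(L+1)$, which proves (ii).

For (i), use the notation of Section \ref{sec:est}, but with $n=\lceil\sqrt{Lk}\rceil$. A block of $M_L$ performs a simple random walk killed at $0$ and $L+1$, with mean holding time $(\lambda+\mu)/(2i)$ at size $i$. Its mean number of visits to $i$ is at most $2$ if it enters at size one, and equals $2i/(L+1)$ if it enters at size $L$. Therefore
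$$A(t)\le\lambda(1+\log L)+\mu\quad\text{for }M_L,\qquad A(t)=\lambda\log(1+t/\lambda)\quad\text{for }M.$$
In both systems $\E\min(\ell,n)^2\le Cn$. Indeed, blocks entering at size one have lifetime tail at most $C/t$, and those entering at size $L$ have bounded mean lifetime.

Let $K(t)$ be the number of blocks at time $t$. It is Poisson with mean $A(t)$, which is $O(\log n)$ for $t\le2n$. The integral $\int_0^nK(t)\d t$ is a sum over a Poisson process, with variance at most $n\E\min(\ell,n)^2=O(n^2)$. It differs from $\sum_{\Gamma_i\le n}K_i$ by a centred martingale term with variance $\int_0^n\E K(t)^2\d t=O(n\log^2n)$.

The Mecke formula, applied to fourth powers, gives $\max_{\Gamma_i\le2n}K_i=O_\P(n^{1/4}\log n)$. Summing over $i\le n$ instead of $\Gamma_i\le n$ thus changes the sum by $o_\P(n)$. We obtain
$$\frac1n\sum_{i=1}^nK_i=\frac1n\int_0^nA(t)\d t+O_\P(1).$$
This is $\lambda\log n+O_\P(1)$ for $M$, and at most $\lambda\log L+O_\P(1)$ for $M_L$. Since $n/L\to\infty$, the total variation distance between the two laws of $(K_i)_{i\le n}$ tends to one. Since $n=o(k)$, this distance is at most $d_k(M_L)+o(1)$, as in the proof of Proposition \ref{prop:rank}.
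\end{proof}

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}\label{lem:sojourn}
Let $\beta\in[1/4,3/4]$ and $a=\beta\lambda/4$. Let $\tau$ be the passage time of a block of $M$ from size $r+1$ to size $r$, and put $G(t)=\P(t<\tau<\infty)$ and $f=-G'$. Then $G(t)=\int e^{-xt}\sigma(\d x)$ for a positive measure $\sigma$ on $(0,\infty)$ with $\int e^{ax}\sigma(\d x)\le C$. Moreover,
$$G(t)\le\frac{Ce^{-c\gamma t}}{1+t}\quad(t\ge0),\qquad f(t)\ge\frac c{(1+t)^2}\quad(0\le t\le1/\gamma).$$
\end{lemma}

\begin{proof}
Let $Q$ and $P_t$ be the generator and the transition function of the block size, killed on reaching $r$. Then
$$f(t)=f(0)P_t(r+1,r+1),\qquad f(0)=\frac{(1-\beta)(r+1)}{\beta\lambda}.$$
A diagonal transition probability of a birth-and-death process is the Laplace transform of a probability measure on $[0,\infty)$ (Karlin and McGregor, 1957). Here that measure has no atom at zero, since $f$ is integrable. This gives $\sigma$, and shows that $f$ is decreasing.

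Row $i$ of $Q$ has absolute sum at most $2i/(\beta\lambda)$, and $Q$ is tridiagonal. The backward equations give, for $j\ge0$,
$$\int x^{j+1}\sigma(\d x)=f(0)\,|Q^j(r+1,r+1)|\le f(0)\Big(\frac2{\beta\lambda}\Big)^j\frac{(r+j)!}{r!}.$$
Summing the exponential series yields $\int e^{ax}\sigma(\d x)\le C$.

During the passage, the size minus $r$ has the same jump chain as the size of a new block. At state $i$, its jump rate is larger by the factor $(r+i)/i\in[1,r+1]$. We may therefore couple the two so that $\ell/(r+1)\le\tau\le\ell$, which gives
$$G_0((r+1)t)\le G(t)\le G_0(t).$$
By \eqref{lifebounds}, this proves the upper bound on $G$. It also gives $G(t)\le\lambda/t$ for all $t>0$, and $G(t)\ge c_1/t$ for $1\le t\le1/\gamma$. For such $t$ and $b=2\lambda/c_1$,
$$f(t)\ge\frac{G(t)-G(bt)}{bt}\ge\frac{c_1}{2bt^2}.$$
For $t\le1$, use $f(t)\ge f(1)$.
\end{proof}

\begin{lemma}\label{lem:nodes}
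The function $g(v)=\log\coth(|v|/2)$ satisfies $\int_\R g=\pi^2/2$, and $g(v)=O(e^{-|v|})$ as $|v|\to\infty$. Let $\rho$ be integrable with $0\le\rho\le\Lambda$. Let $\{v_l\}$ be a finite set such that the number of its points in any interval $I$ differs from $\int_I\rho$ by at most $3$. Then, for large $\Lambda$, all $u\in\R$ and all $\kappa\ge1$,
$$\bigg|\sum_l\min\{g(\kappa(u-v_l)),\,2\log\Lambda\}-\int g(\kappa(u-v))\rho(v)\d v\bigg|\le7\log\Lambda.$$
\end{lemma}

\begin{proof}
The first two claims follow from $g(v)=2\sum_{j\text{ odd}}e^{-j|v|}/j$.

On $(0,\infty)$, the function $g$ is decreasing and is its own inverse. For $y>0$, the set $I_y=\{v:g(\kappa(u-v))>y\}$ is therefore an interval of length $2g(y)/\kappa$. The sum in the statement equals $\int_0^{2\log\Lambda}\#\{l:v_l\in I_y\}\,\d y$, and the integral equals $\int_0^\infty\int_{I_y}\rho(v)\,\d v\,\d y$. They differ by at most
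$$6\log\Lambda+2\Lambda\int_{2\log\Lambda}^\infty g(y)\d y=6\log\Lambda+O(1/\Lambda),$$
which proves the claim.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arratia, R., Barbour, A.D. and Tavar\'e, S. (1992). Poisson process approximations for the Ewens sampling formula. \emph{Ann. Appl. Probab.} \textbf{2}, 519--535.
\item Bayer, C. and Breneis, S. (2023). Markovian approximations of stochastic Volterra equations with the fractional kernel. \emph{Quant. Finance} \textbf{23}, 53--70.
\item Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} \textbf{38}, 1227--1248.
\item Bingham, N.H. and Pitts, S.M. (1999). Non-parametric estimation for the $M/G/\infty$ queue. \emph{Ann. Inst. Statist. Math.} \textbf{51}, 71--97.
\item Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1}, 353--355.
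\item Braess, D. and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. \emph{IMA J. Numer. Anal.} \textbf{25}, 685--697.
\item De Blasi, P., Ruggiero, M. and Walker, S.G. (2015). Birth-and-death P\'olya urns and stationary random partitions. arXiv:1509.07601.
\item Ewens, W.J. (1972). The sampling theory of selectively neutral alleles. \emph{Theor. Popul. Biol.} \textbf{3}, 87--112.
\item Feldmann, A. and Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. \emph{Perform. Eval.} \textbf{31}, 245--279.
\item Giordano, M., De Blasi, P. and Ruggiero, M. (2020). A reversible allelic partition process and Pitman sampling formula. arXiv:1905.05154.
\item Goldenshluger, A. (2016). Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076.
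\item Karlin, S. and McGregor, J. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. \emph{Trans. Amer. Math. Soc.} \textbf{85}, 489--546.
\item Karlin, S. and McGregor, J. (1967). The number of mutant forms maintained in a population. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{4}, 415--438.
\item Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
\item Kendall, D.G. (1948). On the generalized ``birth-and-death'' process. \emph{Ann. Math. Statist.} \textbf{19}, 1--15.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\item Steele, J.M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} \textbf{14}, 753--758.
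\end{list}
\endgroup

\end{document}
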